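# Steering diffusion models with learned scores: the tradeoff between accuracy and compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering a diffusion model means sampling from $p^\star(x)\propto p(x)e^{r(x)}$, given a reward $r$ and the scores of a base distribution $p$. With exact scores, this is known to take polynomial time for linear and low-rank convex rewards. Training, however, only makes scores accurate in mean square, and the effect of such errors on steering has been an open question.

We answer it with nearly matching upper and lower bounds. Let $R$ be the radius of the data, relative to the range of the features that the reward reads. Scores with error $\varepsilon$ let an algorithm reweight $p$ by a polynomial of degree about $\log(1/\varepsilon)/\log R$. Whatever part of $e^r$ such a polynomial misses must be paid for by resampling. Consequently best-of-$N$ is essentially optimal for every continuous reward, even at accuracies far beyond those that determine $p^\star$. For linear and quadratic rewards we find the exact exponent of the query complexity as a function of the accuracy. With a linear reward, the problem is NP-hard even for an algorithm that can inspect the score estimator.

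## 1 Introduction

A pre-trained diffusion model is often adapted to a new goal at inference time. One starts with a model of a base distribution $p$ and a reward $r$, and tries to sample from the tilt
$$p^\star(x)\propto p(x)\exp(r(x)).$$
One method is always available: draw $N$ samples from $p$ and keep one with probability proportional to $e^r$. We call this *best-of-$N$*. If $e^r$ varies by a factor $K$, it needs $N\approx K$ in the worst case, which is exponential in the range of the reward. The purpose of using scores for guidance is to avoid this cost.

Moitra, Risteski and Rohatgi [MRR26a] proved that the cost can sometimes be avoided for every bounded $p$. They sample linear tilts in polynomial time, and use this primitive to handle low-rank positive-definite quadratics and, later, low-dimensional convex rewards [MRR26b]. These theorems assume exact scores. Score matching controls only the mean squared error under noised copies of $p$. That suffices when $r=0$ [CCL+23], and both papers leave open what happens when $r\ne0$. How accurate must a learned score be before any algorithm can beat best-of-$N$, and by how much can it then win?

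### 1.1 Contributions

Let the reward be $r(x)=f(a)$, where $a$ consists of $k$ coordinates of $x$. We scale so that $\|a\|\le1$ and $\|x\|\le R$ on the support of $p$. A typical value in dimension $d$ is $R\approx\sqrt d$. The answer is governed by
$$\rho_n(f):=\min\{\rho:\ e^f\le P\le\rho e^f\text{ on the unit ball, for some polynomial }P\text{ of degree}\le n\}.$$
Note that $\rho_0(f)=K$.

**Error $R^{-n}$ buys degree $n$ (Sections 3 and 4).** If the score error may be as large as $10(24/R)^{n+1}$, every algorithm needs at least $\rho_n(f)/4-1$ queries. This holds for every continuous reward and every $k$. Conversely, with error somewhat below $R^{-n}$, a new algorithm uses $\rho_n(f)$ queries up to lower-order factors, when $k=O(1)$.

**Best-of-$N$ is optimal until the error is $K^{-\Omega(\log R)}$ (Section 5).** Fix any continuous reward and scale it up. For Lipschitz rewards, error $K^{-O(1)}$ is enough for best-of-$N$ to succeed, up to polynomial factors in the other parameters. Yet at error $K^{-o(\log R)}$, every algorithm still needs $K^{1-o(1)}$ queries. For convex or smooth rewards of constant rank, error $K^{-O(\log R)}$ allows polynomially many queries.

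**Linear and quadratic rewards have an explicit tradeoff (Section 5).** For a linear reward with values in $[-\Gamma,\Gamma]$ and error $R^{-\beta\Gamma}$, the query complexity is $K^{\Psi(\beta)+o(1)}$, where
$$\Psi(\beta)=\sqrt{1-\beta}-\beta\operatorname{artanh}\sqrt{1-\beta}\quad(0<\beta<1),\qquad\Psi(\beta)=0\quad(\beta\ge1).$$
The rewards $\pm2\Gamma\|a\|^2$ follow the same curve at error $R^{-2\beta\Gamma}$, for both signs.

**Inspecting the estimator does not restore tractability (Appendix A).** Steering with a linear reward is NP-hard when the estimator is given as a circuit, even at error $K^{-\omega(1)}$.

### 1.2 Related work

The closest works are [MRR26a, MRR26b]. Their linear-tilt sampler evaluates the score at a shifted input. At the noise level where the coarse structure of a sample is decided, the shift is about $\Gamma R$ standard deviations. A direct change of measure therefore asks for $\log(1/\varepsilon)\gtrsim\Gamma^2R^2$. We show that the right order is $\Gamma\log R$.

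Earlier hardness results concern quadratic rewards of high rank [GJP+24, BH24, MRR26a] or of exponentially large norm [MRR26a]. Ours applies to a linear reward of polynomial size. From Gupta et al. [GJP+24] we borrow the idea of hiding structure from the score at large noise and decoding it at small noise. Xun, Gupta and Price [XGP25] tolerate score errors in posterior sampling under log-concavity assumptions. Gu et al. [GTYZ26] study inexact scores without a reward. Rejection sampling is known to be optimal when one can only draw samples [BP23], but those bounds do not cover score queries.

Several of our tools are classical. The duality between polynomial approximation and moment matching, and the resulting bounds for Gaussian mixtures, come from nonparametric statistics [LNS99, CL11, WY20]. Derivatives of a denoiser are known to determine posterior moments [MM24]. Correcting a guided proposal with importance weights is the principle behind twisted samplers [WTN+23].

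## 2 Preliminaries and notation

**Notation.** Norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^k$, and $\mathsf W_2$ is the Wasserstein-2 distance. We write $x=(a,u)\in\mathbb R^k\times\mathbb R^{d-k}$. For $\sigma\in(0,1)$, $p_\sigma$ is the law of $\sqrt{1-\sigma^2}X+\sigma Z$, with $X\sim p$ and $Z$ an independent standard Gaussian. Its score is $s_\sigma=\nabla\log p_\sigma$. Running times count real arithmetic operations and oracle calls.

**Formal setting.** The reward is $r(x)=f(a)$ for a known continuous $f:\mathcal B\to\mathbb R$, and $K:=\exp(\max f-\min f)$.

**Assumption 2.1 (Boundedness).** For a known $R\ge4$, the support of $p$ lies in $\mathcal X:=\{x:\|x\|\le R,\ \|a\|\le1\}$.

**Assumption 2.2 (Learned score).** We can query, at any point and noise level, a measurable estimator $\hat s$ that is *$\varepsilon$-accurate*:
$$\mathbb E_{p_\sigma}\|\hat s_\sigma-s_\sigma\|^2\le\varepsilon^2\quad\text{for all }\sigma\in(0,1).$$

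**Definition 2.3.** $Q(f,\varepsilon,\delta)$ is the least number of queries with which a randomized algorithm attains $\mathsf W_2(\text{output law},p^\star)\le\delta$ for all $p$ and $\hat s$ satisfying these assumptions. It also depends on $d$ and $R$.

We work in the coordinates of stochastic localization (see [EM22]). Let $Y_t=tX+B_t$, where $X\sim p$ and $B$ is an independent Brownian motion. Given the path up to time $t$, the law of $X$ is proportional to $e^{\langle x,Y_t\rangle-t\|x\|^2/2}p(dx)$. Write $m_t(Y_t)$ for its mean. The process $Y$ is a diffusion with drift $m_t(Y_t)$ and unit noise.

Set $t=(1-\sigma^2)/\sigma^2$. Then $Y_t/\sqrt{t(1+t)}\sim p_\sigma$, and Tweedie's formula reads
$$s_\sigma(x)=\sqrt{t(1+t)}\;m_t\big(\sqrt{t(1+t)}\,x\big)-(1+t)x.$$
So an $\varepsilon$-accurate estimator is the same as a function $\hat m$ with
$$t(1+t)\,\mathbb E\|\hat m_t(Y_t)-m_t(Y_t)\|^2\le\varepsilon^2\quad\text{for all }t>0.\tag{1}$$

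We use three facts about real polynomials $q$ of degree at most $D$ [Riv90].

- **(P1)** $|q^{(i)}(0)|\le D^i\max_{[-1,1]}|q|$. This follows from V. Markov's coefficient bound.
- **(P2)** If $\deg q<D$, then $\max_{[-1,1]}|q|$ is at most $D$ times the maximum of $|q|$ on the $D$ Chebyshev nodes.
- **(P3)** $|q(1)|\le(4/c)^D\max_{[0,c]}|q|$ for $c\in(0,1]$.

They extend to vector-valued polynomials by testing against unit vectors.

## 3 Steering beyond low-degree tilts is hard

In this section we prove the following unconditional lower bound.

**Theorem 3.1.** Let $f$ be continuous, $n\ge0$, $R\ge24$ and $d\ge k+8\log\rho_n(f)$. If $\varepsilon\ge10(24/R)^{n+1}$ and $\delta\le R/8$, then
$$Q(f,\varepsilon,\delta)\ge\rho_n(f)/4-1.$$

The hard distribution has many well-separated clusters, one of which has a much larger average of $e^r$. At high noise, this cluster resembles the others because their first $n$ moments agree. At low noise, it is visible only to queries that are already near it. The first lemma supplies the two kinds of cluster.

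**Lemma 3.2.** There are probability measures $\nu_0,\nu_1$ on $\mathcal B$ that agree on all polynomials of degree at most $n$ and satisfy $\int e^f d\nu_1=\rho_n(f)\int e^f d\nu_0$.

*Proof.* Let $\rho=\rho_n(f)$. We may assume $\rho>1$. Consider the subspace $\{Pe^{-f}:\deg P\le n\}$ of $C(\mathcal B)$. By rescaling $P$, its distance from the constant $1$ is $c=(\rho-1)/(\rho+1)$.

By Hahn–Banach, there is a signed measure $\mu$ of norm $1$ that annihilates the subspace and has total mass $c$. Its positive and negative parts $\mu^\pm$ have masses $(1\pm c)/2$. The measures $e^{-f}\mu^+$ and $e^{-f}\mu^-$ agree on polynomials of degree at most $n$, and in particular have equal mass. Normalize them to get $\nu_1$ and $\nu_0$. The ratio of the two integrals is $(1+c)/(1-c)=\rho$. ∎

Let $\mathcal U\subset\mathbb R^{d-k}$ consist of $M\ge2$ points with pairwise distances in $[\Delta,\Delta']$. Define the null distribution $p^0=\nu_0\otimes\mathrm{Unif}(\mathcal U)$. For $u\in\mathcal U$, define
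$$p^u=\frac1M\Big(\nu_1\otimes\delta_u+\sum_{u'\ne u}\nu_0\otimes\delta_{u'}\Big).$$
Let $m^0$ and $m^u$ be their posterior means. For a query $y=(z,w)$ at time $t$, its *cell* is the point of $\mathcal U$ nearest to $w/t$, with ties broken in a fixed way. The estimator for $p^u$ is
$$\hat m^u_t(y)=\begin{cases}m^u_t(y)&\text{if the cell of the query is }u,\\ m^0_t(y)&\text{otherwise.}\end{cases}\tag{2}$$

The key lemma says that (2) is accurate at every noise level.

**Lemma 3.3.** Let $\nu_0,\nu_1$ be probability measures on $\mathcal B$ whose moments agree up to degree $n$, and let $\Delta\ge12$. Then $\hat m^u$ is $\varepsilon$-accurate for $p^u$ with $\varepsilon=5(\Delta'/\Delta)(12/\Delta)^{n+1}$.

*Proof.* Fix $t>0$ and put $\lambda=\Delta^2/128\ge1$. Write $\mathbb E_0$ and $\mathbb E_u$ for expectations over $Y_t=(z,w)$ under $p^0$ and $p^u$. Under $p^0$, the parts $z$ and $w$ are independent.

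Translating $a$ does not change the error, so assume $\nu_0$ has mean zero. Then $\|a\|\le2$ on both supports, and $\int\|a\|^2d\nu_0\le1$. Define
$$g_i(z)=\int e^{\langle a,z\rangle-t\|a\|^2/2}\,d\nu_i(a),\qquad F=g_1/g_0-1.$$
Let $\pi(w)$ be the posterior probability of cluster $u$ under $p^0$. The likelihood ratio of $Y_t$ under $p^u$ and $p^0$ is $1+\pi F$. Hence $m^u_t-m^0_t=\nabla\log(1+\pi F)$.

Let $O$ be the event that the cell is not $u$. The cell maximizes the posterior probability, so on $O$ we have $\pi\le1/2$ and $1+\pi F\ge1/2$. Also $\|\nabla\pi\|\le\Delta'\pi$. Therefore
$$\mathbb E_u\|\hat m^u_t-m^u_t\|^2=\mathbb E_0\Big[\mathbf 1_O\frac{\|\nabla(\pi F)\|^2}{1+\pi F}\Big]\le\mathbb E_0[\pi\mathbf 1_O]\cdot\mathbb E_0\big[\|\nabla F\|^2+\Delta'^2F^2\big].\tag{3}$$

The first factor is the probability that the true cluster is $u$ and the cell is not. A union bound over the other clusters gives
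$$\mathbb E_0[\pi\mathbf 1_O]\le\tfrac{M-1}{M}e^{-t\Delta^2/8}\le e^{-16\lambda t}.$$

For the second factor, let $\mu=\nu_1-\nu_0$ and $I_j=\iint\langle a,a'\rangle^j\,d\mu(a)\,d\mu(a')$. Then $I_j=0$ for $j\le n$, and $|I_j|\le4^{j+1}$ for all $j$. Integrating against $\mathcal N=\mathcal N(0,tI_k)$ gives
$$\int(g_1-g_0)^2d\mathcal N=\sum_{j>n}\frac{t^jI_j}{j!}\le4\lambda^{-n-1}e^{4\lambda t},$$
$$\int\|\nabla(g_1-g_0)\|^2d\mathcal N=\sum_{j\ge n}\frac{t^jI_{j+1}}{j!}\le16\lambda^{-n}e^{4\lambda t}.$$
Under $p^0$, the law of $z$ is $g_0\mathcal N$. Jensen's inequality gives $g_0\ge e^{-t/2}$, and we have $\|\nabla\log g_0\|\le2$. Since $g_0\nabla F=\nabla(g_1-g_0)-(g_1-g_0)\nabla\log g_0$,
$$\mathbb E_0F^2\le4\lambda^{-n-1}e^{5\lambda t},\qquad\mathbb E_0\|\nabla F\|^2\le64\lambda^{-n}e^{5\lambda t}.$$

Thus (3) is at most $576(\Delta'/\Delta)^2\lambda^{-n}e^{-11\lambda t}$. Finally, $t(1+t)e^{-11\lambda t}\le te^{-10\lambda t}\le1/(10e\lambda)$. So the left side of (1) is at most $25(\Delta'/\Delta)^2\lambda^{-n-1}$, as required. ∎

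**Proof of Theorem 3.1.** Let $\rho=\rho_n(f)$, which we may assume exceeds $4$. Put $M=\lceil\rho\rceil$ and $m=d-k$.

A Hamming ball of radius $m/4$ holds at most an $e^{-m/8}$ fraction of $\{\pm1\}^m$. A greedy choice therefore gives $M$ sign vectors at pairwise Hamming distance at least $m/4$. Scale them to norm $R/2$ to obtain $\mathcal U$, with $\Delta=R/2$ and $\Delta'=R$. Take $\nu_0,\nu_1$ from Lemma 3.2. Each $p^u$ satisfies Assumption 2.1, and $\hat m^u$ is $\varepsilon$-accurate by Lemma 3.3.

The tilt of $p^u$ gives cluster $u$ mass $\rho/(\rho+M-1)\ge1/2$. Say that the algorithm *finds* $u$ if $u$ is the point of $\mathcal U$ nearest to the last $m$ coordinates of its output. Otherwise the output is at distance at least $R/4$ from cluster $u$. Hence
$$\delta^2\ge(R/4)^2\big(1/2-\Pr[\text{finds }u]\big),$$
and a correct algorithm finds $u$ with probability at least $1/4$.

Now fix the randomness of an algorithm with $Q$ queries, and run it on $m^0$. Record the cells of its queries and the point that it finds. If $u$ is not among these $Q+1$ points, the run on $\hat m^u$ is identical and does not find $u$. Averaging over $u$ and the randomness gives $(Q+1)/M\ge1/4$. ∎

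**Remark 3.4.** Since $p^\star_\sigma\le Kp_\sigma$, the estimator also has root mean squared error at most $\sqrt K\varepsilon$ under the noised *target*. So the obstruction persists if accuracy is assumed along both the base and the tilted trajectories.

## 4 Steering with low-degree tilts is tractable

In this section we give an algorithm that nearly attains the bound of Theorem 3.1.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $f$ be $L$-Lipschitz with $L\ge1$, and let $\delta\in(0,1]$. Suppose we are given a polynomial $P$ of degree at most $n$ with $e^f\le P\le\rho e^f$ on $\mathcal B$, where $\rho\le K$. Set
$$G=2^{n+1}dRLK/\delta,\qquad\Lambda=\log G\cdot\log(kR\log G),$$
and choose $1\le\tau\le\min(R/4,\log G)$. If
$$\varepsilon\le G^{-C}\,(k^2R\Lambda/\tau)^{-n},\tag{4}$$
then the output law of $\mathsf{PolyTiltSampler}$ is within $\delta$ of $p^\star$ in $\mathsf W_2$. The running time is at most
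$$\rho\,e^{6\tau}\cdot\mathrm{poly}\Big(d,R,L,1/\delta,\tbinom{n+k}{k}\Big).$$

We will take $\tau=1$ for polynomial time, and a larger $\tau$ for sharp exponents.

Add a constant to $f$ and rescale $P$ so that $\min f=0$. Then $1\le P\le K^2$ on $\mathcal B$. Define
$$V_t(y)=\mathbb E[P(a)\mid Y_t=y],\qquad U_t(y)=\mathbb E[XP(a)\mid Y_t=y].$$
The localization process of the measure proportional to $Pp$ has drift $U_t/V_t$. These are posterior moments of degree at most $n+1$, so they are determined by the first $n$ derivatives of $m_t$. A subroutine, $\mathsf{EstimateMoments}$, recovers them from queries close to the current point, where (1) is informative.

At very small $t$, the region where (1) is informative is too narrow for this. We therefore follow the base drift up to a time $t_0$, and compensate in the final weights. The parameters are specified in Section 4.2.

> **Algorithm 1: $\mathsf{PolyTiltSampler}$**
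>
> 1. Generate $N$ independent paths as follows. Set $Y_0=0$. For $t=0,\eta,\dots,T-\eta$:
>    - If $t=0$, set $\hat b=0$. If $0<t<t_0$, set $\hat b=\hat m_t(Y_t)$.
>    - If $t\ge t_0$, apply $\mathsf{EstimateMoments}$ to the values $\hat m_t(Y_t+(\theta,0))$, $\theta\in\Theta$, to get $\hat V_t$ and $\hat U_t$. Replace $\hat V_t$ by $\max(\hat V_t,1)$ and set $\hat b=\hat U_t/\hat V_t$.
>    - Project $\hat b$ onto the ball of radius $R$, and draw $Y_{t+\eta}\sim\mathcal N(Y_t+\eta\hat b,\eta I)$.
> 2. For each path, compute $\hat V_T$ in the same way. Let $\hat X=(\hat a,\hat u)$ be the projection of $Y_T/T$ onto $\{\|a\|\le1,\|u\|\le R\}$. Give it weight $\hat w=e^{f(\hat a)}\hat V_{t_0}/\hat V_T$.
> 3. Return one of the $N$ points, chosen with probability proportional to its weight.

### 4.1 Analysis of $\mathsf{EstimateMoments}$

We will apply the next lemma to the posterior given $Y_t=y$. In that case $g(\theta)=m_t(y+(\theta,0))$.

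**Lemma 4.2.** Let $h\in(0,1/4]$, $\zeta\in(0,2^{-n}]$ and $D=\lceil\log_2(10R/\zeta)\rceil$. There is a set $\Theta\subset\mathbb R^k$ of at most $D\binom{n+k}{k}$ points, each of norm at most $h$, with the following property. Let $X=(a,u)$ be any random vector in $\mathcal X$, and let
$$g(\theta)=\mathbb E[Xe^{\langle\theta,a\rangle}]/\mathbb E[e^{\langle\theta,a\rangle}].$$
From the values of $g$ on $\Theta$, each with error at most $\zeta$, one can compute $\mathbb EP(a)$ and $\mathbb E[XP(a)]$ with error at most
$$14RD\zeta\,(250kD/h)^n\max_{\mathcal B}|P|.$$
The time is $\mathrm{poly}(d,D,\binom{n+k}{k})$.

*Proof.* **Derivatives along a line.** Fix a unit vector $v\in\mathbb R^k$. Put $A=\langle v,a\rangle$ and $g_v(z)=g(zv)$. For complex $|z|\le1/2$ we have $|\mathbb Ee^{zA}|\ge2-\sqrt e$. So $g_v$ is analytic there, with $\|g_v\|\le5R$ and $|\langle(v,0),g_v\rangle|\le5$. Cauchy's estimate gives
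$$\|g_v^{(i)}(0)\|\le5R\,2^ii!,\qquad|\langle(v,0),g_v^{(i)}(0)\rangle|\le5\cdot2^ii!.\tag{5}$$
The Taylor polynomial of degree $D-1$ is therefore within $10R2^{-D}\le\zeta$ of $g_v$ on $[-h,h]$.

Interpolate the given values at the $D$ Chebyshev nodes of $[-h,h]$. By (P2), the interpolant is within $\zeta':=2D\zeta$ of the Taylor polynomial on that interval. Put $H=D/h$, so that $H\ge4(n+1)$. By (P1), we obtain $g_v^{(i)}(0)$ with error at most $\zeta'H^i$ for each $i\le n$.

**Moments along a line.** Leibniz's rule gives
$$\mathbb E[XA^j]=\sum_{i=0}^j\binom ji g_v^{(i)}(0)\,\mathbb EA^{j-i},\qquad\mathbb EA^{j+1}=\langle(v,0),\mathbb E[XA^j]\rangle.$$
Run this recursion with the estimated derivatives, clipping each estimate of $\mathbb EA^j$ to $[-1,1]$. Let $e_j$ be the error in $\mathbb EA^j$. Then $e_0=0$, and (5) gives
$$e_{j+1}\le\zeta'(1+H)^j+5\sum_{i=0}^j(2n)^ie_{j-i}.$$
Since $2n/(3H)\le1/6$ and $3H\ge7$, induction yields $e_j\le\zeta'(3H)^j$. The same calculation bounds the error in $\mathbb E[XA^j]$ by $7R\zeta'(3H)^j$.

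**From lines to $P$.** If $F$ is a homogeneous polynomial of degree $j=|\alpha|\ge1$, then
$$\partial^\alpha F=\sum_{\alpha'\le\alpha}(-1)^{j-|\alpha'|}\binom{\alpha}{\alpha'}F(\alpha').\tag{6}$$
Apply (6) to $F=\langle\cdot,a\rangle^j$. This writes $a^\alpha$ as a combination of powers $\langle v,a\rangle^j$, with $v=\alpha'/\|\alpha'\|$. The absolute values of the coefficients sum to at most $(2j)^j/j!\le(2e)^j$.

Next write $P=\sum c_\alpha a^\alpha$, and let $P_j$ be its homogeneous part of degree $j$. By (P1), $\max_{\mathcal B}|P_j|\le(n^j/j!)\max_{\mathcal B}|P|$. Applying (6) to $P_j$ gives $|c_\alpha|\le(j!/\alpha!)(2e)^j\max_{\mathcal B}|P_j|$. Summing over $\alpha$, we get $\sum|c_\alpha|\le(2e^2k)^n\max_{\mathcal B}|P|$.

So $P$ is a combination of powers $\langle v,a\rangle^j$, $j\le n$, with total weight at most $(4e^3k)^n\max_{\mathcal B}|P|$. At most $\binom{n+k}{k}$ directions occur, counting an arbitrary one for the constant term. Let $\Theta$ consist of the nodes on these lines. The error bound follows because $12e^3<250$. ∎

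### 4.2 Analysis of $\mathsf{PolyTiltSampler}$

For a running time linear in $\rho$, the step size cannot shrink with $\rho$. We therefore control the discretization error multiplicatively, outside an event of exponentially small probability.

**Proof of Theorem 4.1.** For a large absolute constant $C_0$, set
$$\xi=\frac{\delta^2}{400R^2},\quad N=\Big\lceil\frac{\rho e^{6\tau}}{\xi^2}\Big\rceil,\quad\ell=C_0\log G,\quad h=\frac\tau R,\quad t_0=\frac{h^2}{\ell},\quad\kappa=\frac{\xi^2}{8(\ell+1)}.$$
Since $N$, $K$ and $1/\xi$ are at most fixed powers of $G$, we can choose $C_0\ge1$ so that
$$3NKe^{-\ell/2}\le\xi,\qquad12K^5e^{-\ell}\le\xi.\tag{7}$$

Let $T$ be the least multiple of $t_0$ above $(2d+4\ell+4)(L/\xi)^2$. Let $\gamma=\sqrt{\kappa/T}/(8R)$. Choose $\eta$ dividing $t_0$ so that
$$R^2\eta\le\kappa/4,\qquad2R^3\eta+R^2\sqrt{2d\eta\,(\ell+\log(2dT/\eta))}\le\tfrac14\sqrt{\kappa/T}.\tag{8}$$
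Since $\log K\le2L$, both $T$ and $1/\eta$ can be taken polynomial in $d,R,L,1/\delta,n$.

Use Lemma 4.2 with this $h$ and with $\zeta=G^{-C_1}(kR\Lambda/\tau)^{-n}$. Because $2^n\le G$, we have $D=O(C_1\Lambda)$, and the error in the lemma is at most $G^{-C_1+O(\log C_1)}$. Fix $C_1$ so that this error and $\zeta$ are both at most $\gamma$. The claimed running time follows from these choices.

**The ideal proposal.** Let $\mathbb P$ be the joint law of $X\sim p$ and $(Y_t)_{t\le T}$. Let $\mathbb M$ be the path law with
$$\frac{d\mathbb M}{d\mathbb P}=\frac{V_T(Y_T)}{V_{t_0}(Y_{t_0})}\in[K^{-2},K^2].$$
This is a Doob transform. Its drift $b_t$ equals $m_t$ before $t_0$, and equals $m_t+\nabla\log V_t=U_t/V_t$ from $t_0$ on.

On each of these two intervals, $b_t(y)$ is a posterior mean for a prior supported in the ball of radius $R$. Differentiating in $y$ and $t$ gives
$$\|b_t(y)-b_{t'}(y')\|\le R^2\|y-y'\|+R^3|t-t'|.\tag{9}$$
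The ideal weight $w=e^{f(\hat a)}V_{t_0}/V_T$ satisfies $w\,d\mathbb M=e^{f(\hat a)}d\mathbb P$. Put $Z=\mathbb E_pe^f\ge1$.

**Four likely events.** Each of the following path events has $\mathbb P$-probability at least $1-e^{-\ell}$.

*(i) $V_{t_0}(Y_{t_0})\le e^{6\tau}\rho Z$.* For a probability measure $q$, let $\mathcal Z_q(y)=\mathbb E_qe^{\langle x,y\rangle-t_0\|x\|^2/2}$. Taking $q\propto Pp$, we have
$$\phi:=\log(V_{t_0}/\mathbb E_pP)=\log\mathcal Z_q-\log\mathcal Z_p.$$
This function is $2R$-Lipschitz. Jensen's inequality gives $\mathbb E\log\mathcal Z_q(B_{t_0})\le0$ and $\mathbb E\log\mathcal Z_p(B_{t_0})\ge-t_0R^2/2$. By Gaussian concentration, with the stated probability,
$$\phi(Y_{t_0})\le3R^2t_0+2R\sqrt{2t_0\ell}\le6\tau.$$
It remains to note that $\mathbb E_pP\le\rho Z$.

*(ii) $V_T(Y_T)\ge e^{f(\hat a)}/4$.* The choice of $T$ gives
$$\mathbb P[\|\hat X-X\|>\xi/L]\le e^{-\ell}/2.\tag{10}$$
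By Markov's inequality, with the stated probability at least half of the posterior mass lies within $\xi/L$ of $\hat X$. On that part, $P(a)\ge e^{f(\hat a)-\xi}$.

*(iii) Within each time step, $Y$ moves by at most $\eta R+\sqrt{2d\eta(\ell+\log(2dT/\eta))}$.* This is the Brownian maximal inequality, with a union bound over steps and coordinates.

*(iv) Every query that the algorithm would make along the path has error at most $\zeta$.* Let $S_t$ be the set where $\|\hat m_t-m_t\|>\zeta$. By (1), $\mathbb P[Y_t\in S_t]\le\varepsilon^2/(\eta\zeta^2)$ for $t\ge\eta$. Each query is at $Y_t+(\theta,0)$ for a fixed $\theta$ with $\|\theta\|^2/t\le\ell$. Given $X$, the likelihood ratio of this Gaussian shift has second moment at most $e^\ell$. By Cauchy–Schwarz,
$$\mathbb P[Y_t+(\theta,0)\in S_t]\le e^{\ell/2}\varepsilon/(\sqrt\eta\,\zeta).$$
A path uses at most $G^{O(1)}k^n$ queries, and (4) gives $\varepsilon/\zeta\le G^{C_1-C}k^{-n}$. A union bound proves the claim once $C$ is large.

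**The actual proposal.** Let $\hat{\mathbb M}$ be the law of one path of the algorithm, interpolated as a diffusion with piecewise constant drift $\hat b_t$.

On (iv), the estimates $\hat U_t,\hat V_t$ have error at most $\gamma$. Since $V_t,\hat V_t\ge1$ and $\|U_t\|\le RV_t$, the drift error at each positive grid time is at most $2R\gamma$. Also $\hat w/w\in[e^{-\xi},e^\xi]$. On (iii) and (iv) together, (8) and (9) give
$$\int_0^T\|\hat b_t-b_t\|^2dt\le\kappa/2.$$

Both drifts are bounded. By Girsanov's theorem, $d\hat{\mathbb M}/d\mathbb M$ is the stochastic exponential of $\int\langle\hat b_t-b_t,dW_t\rangle$, where $W$ is the Brownian motion driving $Y$ under $\mathbb M$. Let $J$ be this martingale, stopped when its quadratic variation reaches $\kappa$. Then
$$\mathbb M[|J_T|>\xi/2]\le2e^{-\xi^2/(8\kappa)}\le e^{-\ell}.$$

Let $\mathcal G$ be the event that (i)–(iv) hold and $|J_T|\le\xi/2$. Then $\mathbb M[\mathcal G^c]\le5K^2e^{-\ell}$. On $\mathcal G$ the martingale is not stopped, and
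$$\frac{d\hat{\mathbb M}}{d\mathbb M}\in[e^{-\xi},e^\xi],\qquad\hat w\le8e^{6\tau}\rho Z.\tag{11}$$

The stochastic exponential of $J$ defines a probability measure that agrees with $\hat{\mathbb M}$ on $\mathcal G$. It therefore gives $\mathcal G^c$ the same mass as $\hat{\mathbb M}$ does. Its density has second moment at most $e^\kappa$, so Cauchy–Schwarz gives $\hat{\mathbb M}[\mathcal G^c]\le3Ke^{-\ell/2}$. By (7), replacing each weight $\hat w$ by $\tilde w=\hat w\mathbf 1_{\mathcal G}$ changes the output law by at most $\xi$ in total variation.

**Resampling.** The measure $\tilde w\,d\hat{\mathbb M}$ has $\mathbb P$-density
$$F_1=\mathbf 1_{\mathcal G}\,\frac{\hat w}{w}\,\frac{d\hat{\mathbb M}}{d\mathbb M}\,e^{f(\hat a)}.$$
Compare this with $F_2=e^{f(a)}$. On $\mathcal G\cap\{\|\hat X-X\|\le\xi/L\}$, their ratio lies in $[e^{-3\xi},e^{3\xi}]$. The complement has $\mathbb P$-probability at most $6K^4e^{-\ell}$ by (10), and both functions lie in $[0,2K]$. So (7) gives $\mathbb E|F_1-F_2|\le5\xi Z$. Consequently $\bar w:=\mathbb EF_1\ge Z/2$, and $F_1\mathbb P/\bar w$ is within $5\xi$ of $F_2\mathbb P/Z$ in total variation.

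For any test function $\varphi$ of the path with values in $[0,1]$, (11) gives
$$\Big|\mathbb E\frac{\sum_i\tilde w_i\varphi_i}{\sum_i\tilde w_i}-\mathbb E\frac{\sum_i\tilde w_i\varphi_i}{N\bar w}\Big|\le\mathbb E\Big|1-\frac{\sum_i\tilde w_i}{N\bar w}\Big|\le\sqrt{\frac{16e^{6\tau}\rho}{N}}\le4\xi.$$
Here an arbitrary path is selected if all the $\tilde w_i$ vanish. Altogether, the output is within $10\xi$ in total variation of the law of $\hat X$ under $F_2\mathbb P/Z$.

Under that law, $X\sim p^\star$ and $\mathbb E\|\hat X-X\|^2\le d/T$. All outputs lie in a set of diameter at most $3R$. The Wasserstein error is therefore at most $3R\sqrt{10\xi}+\sqrt{d/T}\le\delta$. ∎

## 5 Beating best-of-$N$ requires very accurate scores

We now evaluate $\rho_n$ and combine the two theorems. For linear and quadratic rewards the exponents match.

**Theorem 5.1.** Fix $k$ and $\beta>0$. Let $R\to\infty$ with
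$$\Gamma/\log R\to\infty,\qquad\Gamma\le R,\qquad k+16\Gamma\le d\le R^{O(1)},\qquad R^{-O(1)}\le\delta\le1.$$
Let either $f(a)=\Gamma a_1$ and $j=1$, or $f(a)=\pm2\Gamma\|a\|^2$ and $j=2$. In all cases $K=e^{2\Gamma}$, and
$$Q(f,R^{-j\beta\Gamma},\delta)=K^{\Psi(\beta)+o(1)}.$$
If $\beta>1$, then error $(R\Gamma)^{-j\beta\Gamma}$ allows running time $\mathrm{poly}(R)$.

The proof rests on a one-dimensional estimate, which we prove in Appendix B.

**Lemma 5.2.** Let $\lambda_n(S)$ be the least $\lambda$ for which some polynomial $P$ of degree at most $n$ satisfies $e^x\le P(x)\le\lambda e^x$ on $[0,S]$.

1. If $n\ge S/2+1$, then $\lambda_n(S)\le2(2n+2)^3$, with an explicit polynomial.
2. If $S\to\infty$ and $2n/S\to\beta>0$, then $\log\lambda_n(S)=(\Psi(\beta)+o(1))S$.

**Proof of Theorem 5.1.** In the linear case $\rho_n(f)=\lambda_n(2\Gamma)$. In the quadratic case, averaging $P$ over the orthogonal group turns it into a polynomial in $\|a\|^2$. So $\rho_n(f)=\lambda_{\lfloor n/2\rfloor}(2\Gamma)$ for both signs.

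Let $\varepsilon=R^{-j\beta\Gamma}$. Theorem 3.1 applies with some $n=(1+o(1))j\beta\Gamma$.

For the upper bound take $\tau=\Gamma/\log R$. When $n=O(\Gamma)$, we have $\log G=O(\Gamma)$ and $\Lambda/\tau=O(\log^2R)$. So (4) holds with some $n=(1-o(1))j\beta\Gamma$. The factor multiplying $\rho$ in the running time is $e^{o(\Gamma)}$. Lemma 5.2(2) now gives the same exponent for both bounds.

For the last claim, take $\tau=1$ and $n=j(\lceil\Gamma\rceil+1)$. The right side of (4) is then $(R\Gamma)^{-(1+o(1))j\Gamma}$, and Lemma 5.2(1) gives $\rho=O(\Gamma^3)$. ∎

The order $\Gamma\log R$ of the threshold does not depend on the shape of the reward.

**Theorem 5.3.** Fix a nonconstant continuous $f_0:\mathcal B\to\mathbb R$. Let $f=\Gamma f_0$, let $\delta\le1$, and let $\Gamma,R\to\infty$.

1. If $d\ge k+8\log K$ and $\log(1/\varepsilon)=o(\Gamma\log R)$, then $Q(f,\varepsilon,\delta)\ge K^{1-o(1)}$.
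2. Suppose that $f_0$ is convex or $C^2$ on a neighborhood of $\mathcal B$, and that $d,\Gamma,1/\delta\le R^{O(1)}$. Then there is a constant $C'$ such that $Q(f,R^{-C'\Gamma},\delta)\le\mathrm{poly}(R)$.

*Proof.* For the first part, Theorem 3.1 applies with $n=o(\Gamma)$. Fix $\xi>0$, and consider the segment from a minimizer of $f_0$ to a maximizer. On some initial fraction $c>0$ of it, $f_0\le\min f_0+\xi$. Applying (P3) to the optimal polynomial on this segment gives
$$\rho_n(f)\ge Ke^{-\xi\Gamma}(c/4)^n.$$
Since $\xi$ is arbitrary, $\rho_n(f)\ge K^{1-o(1)}$.

For the second part we adapt the tangent-plane envelope of [MRR26b]. For some $L=O(\Gamma)$, the function $f$ is $L$-Lipschitz and $g=f+L\|a\|^2/2$ is convex near $\mathcal B$. Take tangent planes of $g$ at the points of a $(1/L)$-net of size at most $(3L)^k$, and subtract $L\|a\|^2/2$ from each. This gives quadratics $q_i$, each of range $O(L)$, with $f-4\le\max_iq_i\le f$.

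By Lemma 5.2(1), each $e^{q_i}$ is within a factor $O(L^3)$ of a polynomial of degree $O(L)$. Summing these polynomials shows that $\rho_n(f)=O(L^{k+3})$ for some $n=O(\Gamma)$. Now apply Theorem 4.1 with $\tau=1$. ∎

For Lipschitz $f$, Theorem 4.1 with $n=0$ succeeds with $K\cdot\mathrm{poly}(d,R,L,1/\delta)$ queries as soon as $\varepsilon\le(\delta/(2dRLK))^C$. At that accuracy the estimator already determines $p^\star$ to within $\delta$. From there until $\log(1/\varepsilon)$ reaches order $\Gamma\log R$, the obstacle is purely computational.

## 6 Conclusion

We determined how score errors affect the worst-case cost of steering with low-rank rewards. Mean-square accuracy gives access to a limited number of posterior moments, and the remaining cost is the ratio with which a polynomial of that degree can approximate $e^r$. Any guarantee that improves substantially on best-of-$N$ at realistic accuracy must therefore use structure in the base distribution, or more about the estimator than its mean squared error.

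Two quantitative questions remain. For linear rewards, the complexity becomes $K^{o(1)}$ at error $R^{-\Gamma}$, but we obtain strictly polynomial time only at error about $(R\Gamma)^{-\Gamma}$. Also, our upper bound has a factor polynomial in $\binom{n+k}{k}$, so it does not match the lower bound when both the rank and the degree are large.

## Appendix A. Steering with linear rewards is hard even given the estimator

Circuits in this section have rational constants and gates for arithmetic, square roots, exponentials and comparisons.

**Theorem A.1.** Let $k=1$ and $r(x)=\Gamma x_1$. Suppose a randomized algorithm receives $R$, $\Gamma$ and a circuit for a $\Gamma^{-\Gamma/100}$-accurate estimator of some $p$ satisfying Assumption 2.1. Suppose it runs in time polynomial in $d,R,\Gamma$ and the description length of the circuit, and always attains $\mathsf W_2$ error at most $1$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

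*Proof.* By [VV86], it suffices to decide satisfiability of a formula on $m$ variables that has at most one satisfying assignment. By adding variables with forced values, assume that $100$ divides $m$. Put $\Gamma=m$ and $n=m/100$.

Let $x_i=-1+i/\Gamma$ for $0\le i\le n$, and let $l_i$ be the Lagrange basis polynomials for these nodes. The signed measure $\delta_1-\sum_il_i(1)\delta_{x_i}$ annihilates polynomials of degree at most $n$. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. Their atoms and weights are rationals computable in polynomial time. Since $\sum_i|l_i(1)|\le(4\Gamma)^n/n!\le e^{7n}$,
$$\int e^{\Gamma a}d\nu_1\Big/\int e^{\Gamma a}d\nu_0\ge e^{2\Gamma-8n}\ge2^m.$$

Identify assignments with the points of $\mathcal U=\{\pm6m\}^m$, and set $R=7m^2$. The circuit finds the cell $u$ of a query by taking signs. It returns $m^u_t$ if $u$ satisfies the formula, and $m^0_t$ otherwise. Both functions have polynomial-size circuits: $p^0$ is a product measure, and $m^u_t=m^0_t+\nabla\log(1+\pi F)$, where $\pi$ is a product over coordinates.

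If the formula is unsatisfiable, the circuit is exact for $p^0$. If it has the unique solution $u$, the circuit computes (2). By Lemma 3.3, its error for $p^u$ is at most $5\sqrt m\,m^{-n-1}\le\Gamma^{-\Gamma/100}$.

In the second case, the tilt gives cluster $u$ mass at least $1/2$. As in the proof of Theorem 3.1, the signs of the output reveal $u$ with probability at least $1/2-(6m)^{-2}\ge1/3$. Checking this assignment decides satisfiability with one-sided error. ∎

## Appendix B. Omitted details from Section 5

Let $\mathcal L_m$ be the Laguerre polynomial of degree $m$. Put $y(x)=e^{-x/2}\mathcal L_m(x)$ and $\omega=4m+2$. We use the following facts from [Sze75].

- The function $y$ solves $(xy')'=(x-\omega)y/4$, with $y(0)=1$.
- We have $|y|\le1$ on $[0,\infty)$. Since $\mathcal L_m'=-\sum_{j<m}\mathcal L_j$, also $|y'|\le\omega/4$ there.
- The zeros of $\mathcal L_m$ are simple and lie in $(0,\omega-1)$.
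- Uniformly for $x/\omega$ in compact subsets of $(1,\infty)$, the Plancherel–Rotach formula (Theorem 8.22.8) gives
$$\log|y(x)|=-\frac12\int_\omega^x\sqrt{1-\omega/t}\,dt+O(\log m).\tag{12}$$

Direct integration shows that $\Psi(\beta)=\int_\beta^1\sqrt{1-\beta/t}\,dt$ for $\beta<1$.

**Proof of Lemma 5.2.** Define $H(x)=xy'^2+(\omega-x)y^2/4$. The differential equation gives $H'=-y'^2-y^2/4$. So $H$ is positive and decreases from $\omega/4$ to $0$. Moreover,
$$e^xH=x(\mathcal L_m')^2-x\mathcal L_m\mathcal L_m'+\omega\mathcal L_m^2/4$$
is a polynomial of degree at most $2m$. With $m=\lfloor n/2\rfloor$, it follows that
$$\lambda_n(S)\le H(0)/H(S).\tag{13}$$

*Part 1.* We have $-H'\le\omega^2/8$, so $H(1/\omega)\ge\omega/8$. On $(0,\omega)$ we also have $-H'\le H/x+H/(\omega-x)$, so $xH(x)/(\omega-x)$ is nondecreasing there. Comparing the points $1/\omega$ and $\omega-1$, and using that $H$ decreases, gives
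$$H(x)\ge1/(8\omega^2)\quad\text{for }0\le x\le\omega-1.\tag{14}$$
If $n\ge S/2+1$ and $m=\lfloor n/2\rfloor$, then $S\le\omega-1$. So (13) gives $\lambda_n(S)\le2\omega^3\le2(2n+2)^3$.

*Part 2, upper bound.* First let $\beta<1$, and keep $m=\lfloor n/2\rfloor$. Then $\omega/S\to\beta$, and
$$H(S)=\int_S^\infty(y'^2+y^2/4)\ge\int_S^\infty|yy'|\ge y(S)^2/2.$$
Now (12) and (13) give $\log\lambda_n(S)\le(\Psi(\beta)+o(1))S$.

*Part 2, lower bound.* Take $m=n+1$, so that $\omega/(2S)\to\beta$. Suppose that $e^x\le P(x)\le\lambda e^x$ on $[0,S]$, with $\deg P\le n$. Interpolate $P(x/2)$ at the zeros $x_1,\dots,x_m$ of $\mathcal L_m$, which lie below $2S-1$ for large $S$. Evaluating at $x=2S$ gives
$$1\le e^{-S}P(S)=\sum_{i=1}^m e^{-x_i/2}P(x_i/2)\,\frac{y(2S)}{y'(x_i)(2S-x_i)}.$$
At each zero, $x_iy'(x_i)^2=H(x_i)$. So (14) gives $|y'(x_i)|\ge1/(3\omega^{3/2})$. Therefore $1\le3m\omega^{3/2}\lambda|y(2S)|$, and (12) yields $\log\lambda\ge(\Psi(\beta)-o(1))S$.

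The case $\beta\ge1$ follows because $\lambda_n(S)\ge1$ is nonincreasing in $n$ and $\Psi(\beta)\to0$ as $\beta\uparrow1$. ∎
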